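\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\title{Geometric characterisation of R\'enyi volumes\\ and Petz divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hall derived the exponential of entropy from five postulates for the
volume of an ensemble. Two of them concern only mixtures of $k$
non-overlapping ensembles of equal volume $V$: the equal mixture has
volume $kV$, and no mixture has more. It is proved here that, for bounded
probability densities of bounded support, every continuous volume with
these two properties is a R\'enyi volume relative to some reference
density. No symmetry, product rule or mean-value rule is assumed, and the
reference density is part of the conclusion. The analogous result holds
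for bounded density operators in a factor of type II$_1$. For copies of a
finite-dimensional quantum system, with volume also multiplicative for
uncorrelated ensembles, the continuous solutions are exactly the
exponentials of negative Petz--R\'enyi divergences, together with an
exceptional case given by the min-entropy. The Petz divergences are
thereby characterised without assuming data processing, unitary
invariance or a classical formula.

PACS Numbers: 03.65.Ta, 03.67.-a, 89.70.Cf, 42.60.Jf
\end{abstract}

\section{INTRODUCTION}

This paper has two aims. One is to find out how much is implied by the
requirement that {\it equal volumes which do not overlap should add}. The
other is to use the answer to pick out a single family from the many
quantum generalisations of the R\'enyi divergence.

The question comes from Hall's work on the volume occupied by a
statistical ensemble \cite{hall}. He imposed five postulates, called
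invariance, the Cartesian property, projection, additivity and uniformity,
and arrived at the exponential of the entropy. He also observed that the
exponentials of the R\'enyi entropies satisfy all of them apart from
projection. Are these the only volumes which do so? More ambitiously, what
is left if one keeps just additivity and uniformity, the two postulates
which mention neither symmetries nor composite systems?

These two postulates appear weak. They are silent about mixtures of
ensembles with different volumes, and they do not say that the volume of
a mixture is a function of the weights and volumes of its components.
Nevertheless, for continuous volumes of bounded densities with bounded
support, they force the R\'enyi form. The only freedom is an order and a
reference density. For finite classical and quantum systems the Cartesian
property is assumed as well, and a complete list is again obtained. In the
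quantum case a reference operator emerges, and the postulates decide how
it must be ordered with the density operator.

Earlier characterisations of R\'enyi quantities start from different
assumptions. R\'enyi \cite{renyi} postulated additivity for products and a
quasi-arithmetic mean-value rule for disjoint unions (see also \cite{ad}).
Leinster \cite{leinster} assumes symmetry and a modularity property, under
which a union depends on its parts only through their weights and
diversities. Lazarev \cite{lazarev} derives a mean-value rule from several
structural postulates. One of these, intensivity, corresponds to the
equality case of Eq.~(\ref{sub}) below. The approaches of
\cite{an,mpst} combine a product rule with a symmetric norm or with data
processing. Closest in spirit to the present argument is P\'ales' theory
of symmetric means whose value on a union lies between the values on the
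parts \cite{pales}, which leads to a much larger class than the power
means. A different additivity postulate, in which weights are matched to
the sizes of the underlying spaces, gives effective numbers that are not
of R\'enyi type \cite{hm}.

In the quantum case, R\'enyi's axioms are satisfied by the Petz
divergences \cite{petz}, the sandwiched divergences \cite{sand}, and a
two-parameter family containing both \cite{az}. Roy \cite{roy} has
recently described all additive extensions which obey data processing, and
they form a large convex set. Uniqueness theorems such as
\cite{wge,gour} select the Umegaki relative entropy. All of these results
take the reference state as given.

Section II gives examples showing what the two postulates allow and
exclude. The theorems are stated in Sec.~III and proved in the Appendix.
Applications are given in Sec.~IV, and conclusions in Sec.~V.

\section{EXAMPLES ON THE LINE AND THE QUBIT}

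\subsection{Weighted lengths}

For a probability density $p$ on the line, a positive weight $W$, and an
order $\alpha>0$ with $\alpha\ne1$, consider the length
\[
V(p)=\Big[\int dx\,p(x)^\alpha W(x)^{1-\alpha}\Big]^{1/(1-\alpha)} .
\]
For $W=1$ this is the R\'enyi length of \cite{hall}, where the index used
is $\alpha-1$. If $p_1,\dots,p_k$ do not overlap and each has length $V$,
then the mixture with weights $\lambda_i$ has length
$V(\sum_i\lambda_i^\alpha)^{1/(1-\alpha)}$. This equals $kV$ for equal
weights, which is additivity, and never exceeds $kV$, which is uniformity.

\subsection{Neither postulate is enough}

The constant $V=1$ is uniform but not additive. For the reverse case take
\[
G(p)=\int dx\,p^2\Big/\int dx\,p^3 ,
\]
the exponential of an entropy of Acz\'el and Dar\'oczy \cite{ad}. It is
additive, invariant under rearrangements, and multiplicative for
products. Let $p$ be flat on a unit interval, and let $q$ be a triangular
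density of base $3/2$ which does not overlap $p$. Then
$\int q^2=\int q^3=8/9$, so $G(p)=G(q)=1$, while
\[
G(\lambda p+(1-\lambda)q)-2=
\frac{(1-2\lambda)\,[\lambda^2-\frac89(1-\lambda)^2]}
{\lambda^3+\frac89(1-\lambda)^3}.
\]
This is positive for $\lambda$ slightly below $1/2$, and so uniformity
fails.

\subsection{Operator ordering}

Let $\sigma={\rm diag}(s,1-s)$ be a qubit state. The Petz and sandwiched
divergences of order $1/2$ correspond respectively to the volumes
\[
(\Tr\sqrt\rho\sqrt\sigma)^2,\qquad (\Tr|\sqrt\rho\sqrt\sigma|)^2 .
\]
Both give the maximally mixed state the volume
$R=\frac12(\sqrt s+\sqrt{1-s})^2$. This state is an equal mixture of the
two orthogonal states $(|0\rangle\pm|1\rangle)/\sqrt2$. The first formula
gives each of them volume $R/2$, as additivity demands. The second gives
each of them volume $1/2$, and so violates additivity unless $s=1/2$.

A single qubit is, however, too small to determine a formula. Any positive
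continuous function of the largest eigenvalue is additive and uniform if
it equals 1 on pure states and has its maximum value 2 at the maximally
mixed state. This is why copies of a finite system are used below.

\section{ADDITIVE AND UNIFORM VOLUMES}

\subsection{Notation}

A {\it volume} assigns a number $0<V(\rho)<\infty$ to each ensemble
$\rho$. Two main settings will be used.

In the {\it continuous setting}, $\Omega\subseteq\mathbb R^n$ is a
measurable set of positive measure. The ensembles are the bounded
probability densities on $\Omega$ with bounded support, identified when
equal almost everywhere. A volume is called continuous if
$V(\rho_l)\to V(\rho)$ whenever $\rho_l\to\rho$ in $L^1$, with the
$\rho_l$ uniformly bounded and supported in one bounded set. (Unrestricted
$L^1$ continuity would exclude the entropy itself.)

In the {\it finite setting}, $\Gamma$ is a set of $d$ points or a complex
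Hilbert space of dimension $d$, where $2\le d<\infty$. The ensembles are
all probability distributions, or all density operators, on the $L$-fold
products $\Gamma^L$, $L\ge1$. A volume is called continuous if it is so
for each $L$ separately.

As in \cite{hall}, $\Tr$ stands for the integral, sum or trace, and two
ensembles on one space are {\it non-overlapping} if
$\Tr[\rho\rho']=0$. For a strictly positive function or operator $W$,
define
\begin{equation}\label{form}
V_{\alpha,W}(\rho)=\big(\Tr[\rho^\alpha W^{1-\alpha}]\big)^{1/(1-\alpha)},
\qquad V_{1,W}(\rho)=e^{\Tr[\rho(\ln W-\ln\rho)]},
\end{equation}
where $0<\alpha<\infty$ and $\alpha\ne1$ in the first expression. Then
$D_\alpha(\rho\|W)=-\ln V_{\alpha,W}(\rho)$ is the R\'enyi divergence in
the classical case and the Petz divergence in the quantum case.

\subsection{Postulates}

Hall's numbering will be kept. In (iv) and (v), $\rho_1,\dots,\rho_k$ are
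any mutually non-overlapping ensembles with a common volume $V_0$.

{\it (ii) Cartesian property:} $V(\rho\otimes\tau)=V(\rho)V(\tau)$ for
$\rho$ on $\Gamma^L$ and $\tau$ on $\Gamma^{L'}$.

{\it (iv) Additivity:} $V(k^{-1}\sum_i\rho_i)=kV_0$.

{\it (v) Uniformity:} $V(\sum_i\lambda_i\rho_i)\le kV_0$ for every
probability vector $\lambda$.

The invariance property (i) and the projection property (iii) are not
assumed. In particular, $V$ need not be invariant under permutations of
the $L$ copies.

\subsection{Results}

{\it Theorem 1:} In the continuous setting, a volume is continuous and
satisfies (iv) and (v) if and only if $V=V_{\alpha,W}$, where
$0<\alpha<\infty$ and $W:\Omega\to(0,\infty)$ is measurable, with
$W^{1-\alpha}$ (or $\ln W$, if $\alpha=1$) integrable over bounded sets.

\medskip
{\it Theorem 2:} In the finite setting, a volume is continuous and
satisfies (ii), (iv) and (v) if and only if it has one of the following
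forms on $\Gamma^L$, with parameters independent of $L$:

(a) $V=V_{\alpha,W^{\otimes L}}$, where $0<\alpha<\infty$ and $W$ is a
strictly positive function or operator on $\Gamma$;

(b) for classical $\Gamma$,
$V(\rho)=[\max_x\rho(x)/W^{\otimes L}(x)]^{-1}$, where $W$ is a strictly
positive function on $\Gamma$;

(c) for quantum $\Gamma$, $V(\rho)=K^L/\|\rho\|$, where $K>0$ and
$\|\rho\|$ is the largest eigenvalue of $\rho$.

\medskip
Cases (b) and (c) correspond to $\alpha=\infty$. At this order a classical
volume can have any reference weight, whereas a continuous quantum volume
must be unitarily invariant.

The Cartesian property can be dropped for a quantum system with no
minimal projections. Let $\mathcal M$ be a factor of type II$_1$ with
normalised trace $\Tr$. Take the ensembles to be its positive elements of
unit trace, and let continuity refer to trace-norm convergence of
sequences which are bounded in operator norm.

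\medskip
{\it Theorem 3:} Every continuous volume on $\mathcal M$ satisfying (iv)
and (v) equals $V_{\alpha,W}$, where $0<\alpha<\infty$ and $W$ is a
positive nonsingular operator affiliated with $\mathcal M$, with
$W^{1-\alpha}$ (or $\ln W$, if $\alpha=1$) integrable.

\subsection{Origin of the R\'enyi form}

It is convenient to allow {\it weighted ensembles} $X=m\rho$, with $m>0$.
Define the mass, volume and {\it concentration} of $X$ by
\[
m(X)=m,\qquad V(X)=V(\rho),\qquad C(X)=m(X)/V(X).
\]
The first part of the proof extends the postulates to unequal volumes. For
any non-overlapping $X$ and $Y$ it gives
\begin{align}
V(X+Y)&\le V(X)+V(Y),\quad\mbox{with equality if }C(X)=C(Y),\label{sub}\\
C(X+Y)&\le\max\{C(X),C(Y)\}.\label{max}
\end{align}
Thus the concentration of a union lies between the mass-weighted harmonic
mean and the maximum of the concentrations of its parts.

The second part shows that this forces it to be a power mean, of some
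order $\alpha-1$. For mutually non-overlapping ensembles this is the {\it
mixing law}
\begin{equation}\label{law}
V\Big(\sum_i\lambda_i\rho_i\Big)=
\Big[\sum_i\lambda_i^\alpha V(\rho_i)^{1-\alpha}\Big]^{1/(1-\alpha)}.
\end{equation}
The right side is read as $\prod_i[V(\rho_i)/\lambda_i]^{\lambda_i}$ for
$\alpha=1$ and as $\min_iV(\rho_i)/\lambda_i$ for $\alpha=\infty$, and
terms of zero weight are omitted. A rule of this kind is the starting
point of R\'enyi's axiomatics. Here it is derived, and the reference
weight $W$ then follows from the Radon--Nikodym theorem or from Gleason's
theorem.

\section{APPLICATIONS}

\subsection{Quantum divergences}

{\it Corollary 1:} Let $\sigma$ be an invertible density operator on
$\Gamma=\mathbb C^d$, $d\ge2$. Let $\Delta$ be a real function on the
states of all the $\Gamma^L$, continuous for each $L$ and additive on
tensor products, with $\Delta\ge0$ on $\Gamma$ and $\Delta(\sigma)=0$.
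Suppose that whenever $k$ mutually orthogonal states have the same value
$\Delta_0$, the minimum of $\Delta$ over their mixtures is
$\Delta_0-\ln k$ and is attained at equal weights. Then either
\[
\Delta(\rho)=D_\alpha(\rho\|\sigma^{\otimes L})
\]
for some $0<\alpha<\infty$, or $\sigma$ is maximally mixed and
$\Delta(\rho)=\ln(d^L\|\rho\|)$.

\medskip
To prove this, apply Theorem 2 to $V=e^{-\Delta}$. The Petz divergence of
two states is nonnegative and vanishes only when they coincide. In case
(a), therefore, the maximum of $V$ on $\Gamma$ is $\Tr W$, attained only
at $W/\Tr W$. Hence $W=\sigma$. In case (c) the maximum is $Kd$, attained
only at the maximally mixed state.

The difference from the mean-value axiom of \cite{sand} is that the latter
concerns splittings of both $\rho$ and $\sigma$ into direct sums. Hall's
postulates only ask that the components of $\rho$ be distinguishable. They
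therefore apply to splittings which do not commute with $\sigma$, as in
Sec.~II.C.

\subsection{Spot size}

Hall proposed the exponential of entropy as the spot size of an optical
beam \cite{hall}, and R\'enyi widths have also been used \cite{beam}.
Postulates about many independent copies have no evident meaning for a
power distribution in a plane. Theorem 1 uses only the plane itself.

\medskip
{\it Corollary 2:} In the continuous setting with $\Omega=\mathbb R^n$, a
continuous, translation-invariant volume satisfying (iv) and (v) is a
constant multiple of $V_{\alpha,1}$ for some $0<\alpha<\infty$.

\medskip
Indeed, invariance for flat densities shows that the locally finite
measure with density $W^{1-\alpha}$, or $\ln W$, is translation invariant.
Hence $W$ is constant. It follows that such a spot size is unchanged by
all area-preserving rearrangements and scales correctly under
magnification, although neither property was assumed.

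\subsection{Effective numbers}

If symmetry is assumed, and Eqs.~(\ref{sub}) and (\ref{max}) are taken as
the postulates, then continuity is unnecessary. The following is Lemma 4
of the Appendix with $k=1$.

\medskip
{\it Corollary 3:} Let $V$ be a positive function of nonempty finite
unordered lists of positive abundances, unchanged by a common rescaling
and equal to 1 on lists of length one. Let $m$ be the total abundance, and
suppose that the inequalities (\ref{sub}) and (\ref{max}) hold for
concatenation of lists. Then $V$ is the exponential of the R\'enyi entropy
of the relative abundances, of some fixed order $0\le\alpha\le\infty$.

\medskip
These are the Hill numbers of ecology. They are thus determined by two
requirements on pooling communities with no species in common. Pooling
creates no extra effective species, and it does not raise the number of
individuals per effective species above both of its original values. The
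modularity assumption of \cite{leinster} is not needed.

\section{CONCLUSIONS}

For continuous volumes of bounded densities with bounded support, Hall's
additivity and uniformity postulates alone give the R\'enyi family. With
the Cartesian property they give a complete classification for finite
systems, and select the Petz ordering of operators. In these settings the
role of invariance is only to make the reference weight constant, and the
role of projection is then only to select the order.

Two questions are not settled here. One is to classify the volumes which
are additive but not uniform, such as that of Sec.~II.B. The other is to
find what can replace the Cartesian property for density operators on an
infinite-dimensional Hilbert space, where pure states cannot be
subdivided.

\section*{APPENDIX}

Parts 1--5 treat the continuous and finite settings together. Except in
Lemma 4, which stands alone, $V$ is continuous and satisfies (iv) and (v),
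and also (ii) in the finite setting. Parts 6--8 complete the proofs of
the three theorems.

\subsection*{1. Replicas}

The first lemma uses the Borsuk--Ulam theorem in the manner familiar from
ham-sandwich and consensus-halving problems \cite{halve}.

\medskip
{\it Lemma 1:} In the continuous setting, let $X_1,\dots,X_r$ be weighted
ensembles. There is a measurable $U:\Omega\to[0,1]$ such that, for every
$l$ and every interval $J\subseteq[0,1]$ of positive length,
$X_l1_{\{U\in J\}}$ has mass $|J|\,m(X_l)$ and volume $|J|\,V(X_l)$.

{\it Proof:} For $z$ in the unit sphere of $\mathbb R^{2r+1}$ put
$A_z=\{x\in\Omega:\sum_{j=0}^{2r}z_jx_1^j>0\}$. The zero set of the
polynomial is null. Hence $A_{-z}$ is the complement of $A_z$ up to a null
set, and $X_l1_{A_z}$ depends continuously on $z$ in $L^1$. The $2r$
functions
\[
m(X_l1_{A_z}),\qquad m(X_l1_{A_z})\arctan V(X_l1_{A_z})
\]
are continuous if they are set equal to zero where $X_l1_{A_z}=0$. By the
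Borsuk--Ulam theorem they agree at some pair $\pm z$. The two parts of
each $X_l$ then have equal masses and equal volumes. By (iv), each part
has half the volume of $X_l$.

Repeat this within each of the two sets, and so on. Let the successive
choices of set be the binary digits of $U$. Then $U$ is uniformly
distributed under each $X_l/m(X_l)$. The claim follows from (iv) for
intervals with dyadic endpoints, and from continuity for the rest.
$\square$

\medskip
In the finite setting, choose non-overlapping ensembles $\tau,\tau'$ on
$\Gamma$. For $1\le j\le N$ let $f_j$ be the product ensemble on
$\Gamma^N$ with $\tau'$ in place $j$ and $\tau$ elsewhere. These {\it
flags} are mutually non-overlapping, and by (ii) they have a common volume
$c$.

Both settings therefore have the following {\it replication property}.
Let $\rho_1,\dots,\rho_k$ be mutually non-overlapping, let $F$ be a finite
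set of nonzero vectors in $[0,\infty)^k$, and let $N\ge1$. Then there are
$c>0$ and an array of mutually non-overlapping ensembles $\rho_{ij}$, with
columns $j=1,\dots,N$, such that
\begin{equation}\label{rep}
V\Big(\sum_iy_i\rho_{ij}\Big)=c\,V\Big(\sum_iy_i\rho_i\Big)
\qquad(y\in F,\ 1\le j\le N).
\end{equation}
In the finite setting take $\rho_{ij}=\rho_i\otimes f_j$. In the
continuous setting apply Lemma 1 to the sums $\sum_iy_i\rho_i$, cut
$[0,1]$ into $N$ equal intervals $J_j$, and take
$\rho_{ij}=N\rho_i1_{\{U\in J_j\}}$ and $c=1/N$. The set $F$ is always
taken to include the coordinate unit vectors.

\subsection*{2. Unequal volumes}

{\it Lemma 2:} Equations (\ref{sub}) and (\ref{max}) hold for all
non-overlapping weighted ensembles $X,Y$.

{\it Proof:} Consider Eq.~(\ref{sub}) in the continuous setting. Use Lemma
1 to cut $X$ into $N$ pieces of volume $V(X)/N$ and concentration $C(X)$.
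Use it again to cut from $Y$ a number $N'=\lfloor NV(Y)/V(X)\rfloor$ of
pieces with this same volume and with concentration $C(Y)$. Their sum
$Y_N$ tends to $Y$ as $N\to\infty$. By (v),
\[
V(X+Y_N)\le(N+N')V(X)/N .
\]
If $C(X)=C(Y)$, all the pieces have equal mass, and (iv) gives equality.
Now let $N\to\infty$.

In the finite setting suppose first that $V(X)/V(Y)=a/b$ for integers
$a,b$, and take $ab$ flags. The weighted ensemble
$(X+Y)\otimes\sum_jf_j$ has volume $abc\,V(X+Y)$. It splits into $a$
pieces of the form $X\otimes(\mbox{sum of $b$ flags})$ and $b$ pieces of
the form $Y\otimes(\mbox{sum of $a$ flags})$. All have volume
$bcV(X)=acV(Y)$, and they have equal masses if $C(X)=C(Y)$. So (v) and
(iv) give Eq.~(\ref{sub}).

For an irrational ratio take two flags, and put
$\omega_t=(1-t)f_1+tf_2$ and $g(t)=V(\omega_t)/c$. Then $g(0)=1$ and
$g(1/2)=2$. Let $t_0$ be the last point of $[0,1/2]$ at which $g=1$. There
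are $t_l\downarrow t_0$ for which $g(t_l)V(X)/V(Y)$ is rational. The case
just proved applies to $g(t_l)X\otimes\omega_{t_l}$ and
$Y\otimes\omega_{t_0}$, whose concentrations are $C(X)/c$ and $C(Y)/c$.
Their sum tends to $(X+Y)\otimes\omega_{t_0}$, and Eq.~(\ref{sub})
follows.

To prove Eq.~(\ref{max}), suppose that $C(X)\le C(Y)$. Replication gives
mutually non-overlapping $X_j,Y_j$, $0\le j\le N$, such that $X_j$, $Y_j$
and $X_j+Y_j$ have the masses of $X$, $Y$ and $X+Y$, and $c$ times their
volumes. The concentration of $tX_0+X_1+\dots+X_N$ is continuous in $t$
and equals $C(X)/c$ at $t=1$. It tends to infinity with $t$, because the
volume is bounded by Eq.~(\ref{sub}). Choose $t$ so that it equals
$C(Y)/c$, which is the concentration of $Y_1+\dots+Y_N$. The equality case
of Eq.~(\ref{sub}), and then the inequality together with (iv), give
\[
\frac{cN\,m(X+Y)}{C(Y)}\le V\Big(tX_0+\sum_{j=1}^N(X_j+Y_j)\Big)
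\le cV(X)+cN\,V(X+Y).
\]
Divide by $cN$ and let $N\to\infty$. $\square$

\subsection*{3. Replacing invariance}

Fix mutually non-overlapping ensembles $\rho_1,\dots,\rho_k$. The volume
of a mixture of their replicas may depend on which columns are used. This
dependence will be removed by a Ramsey argument, patterned on the
construction of spreading models in Banach space theory \cite{bs}.

A {\it symbol} is a pair $(i,y)$ with $1\le i\le k$ and $y>0$. A {\it
formal sum} $\xi$ is a nonempty finite unordered list of symbols, with
repetitions allowed. Addition is concatenation, and $n\xi$ denotes
$n$-fold repetition. The mass $m(\xi)$ is the sum of the weights $y$. For
$t>0$, $\xi^t$ is obtained by multiplying each weight by $t$.

\medskip
{\it Lemma 3:} There is a positive function $v$ on formal sums such that,
with $C=m/v$,
\begin{equation}\label{abs}
\begin{gathered}
v(\xi^t)=v(\xi),\qquad v(\xi+\eta)\le v(\xi)+v(\eta),\\
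C(\xi+\eta)\le\max\{C(\xi),C(\eta)\},
\end{gathered}
\end{equation}
and, for all positive weights,
\begin{equation}\label{link}
v((i,y))=V(\rho_i),\qquad
v\Big(\sum_{i=1}^k(i,y_i)\Big)=V\Big(\sum_{i=1}^ky_i\rho_i\Big).
\end{equation}

{\it Proof:} List the symbols of $\xi$ in lexicographic order as
$(i_1,y_1),\dots,(i_r,y_r)$. For an array as in Eq.~(\ref{rep}) and a set
of columns $J=\{j_1<\dots<j_r\}$, put $\xi_J=\sum_ly_l\rho_{i_lj_l}$.
Lemma 2 gives
\[
\frac{m(\xi)}{\max_l\,[y_l/V(\rho_{i_l})]}\le\frac{V(\xi_J)}{c}
\le\sum_lV(\rho_{i_l}),
\]
and these bounds do not depend on the array.

Fix a finite set $\mathcal F$ of formal sums, a finite set $F$ of weight
vectors, a number $N$ at least as large as the lengths of the sums in
$\mathcal F$, and $\epsilon>0$. For each $\xi\in\mathcal F$, colour the
sets $J$ by the integer part of $V(\xi_J)/(c\epsilon)$. The number of
colours is bounded independently of the array. By Ramsey's theorem, a
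sufficiently wide array contains $N$ columns on which all these colourings
are constant. Let $\mathcal F$, $F$ and $N$ increase and $\epsilon$
decrease. By Tychonoff's theorem the resulting values have a cluster point
$v$. For every choice of $\mathcal F,F,N,\epsilon$ there is then an array
with $N$ columns which satisfies Eq.~(\ref{rep}) and
\begin{equation}\label{spread}
|V(\xi_J)/c-v(\xi)|\le\epsilon\qquad
\mbox{for all $\xi\in\mathcal F$ and all $J$}.
\end{equation}

Now $(\xi^t)_J=t\xi_J$, and $(\xi+\eta)_J=\xi_{J'}+\eta_{J''}$ for a
partition of $J$ into two sets $J'$ and $J''$. Hence Lemma 2 and
Eq.~(\ref{spread}) give Eq.~(\ref{abs}). The first identity in
Eq.~(\ref{link}) is immediate.

For the second, put $\xi=\sum_i(i,y_i)$ and $V_0=V(\sum_iy_i\rho_i)$. Take
an array as above with $\xi\in\mathcal F$, $y\in F$ and $N\ge2k$. Compare
its weighted columns and diagonals,
\[
Z_j=\sum_iy_i\rho_{ij}\quad(1\le j\le N),\qquad
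T_j=\sum_iy_i\rho_{i,i+j}\quad(0\le j\le N-k).
\]
By (iv), a sum of $l$ columns has volume $lcV_0$. The diagonals have equal
masses, and each is of the form $\xi_J$. By Lemma 2 their sum has volume
between $(N-k+1)c[v(\xi)-\epsilon]$ and $(N-k+1)c[v(\xi)+\epsilon]$.

The sum of all columns consists of all the diagonals and $k(k-1)$ further
entries. The sum of all diagonals consists of $N-2k+2$ columns and
$k(k-1)$ further entries. With $M=k^2\max_iV(\rho_i)$, Eq.~(\ref{sub})
therefore gives
\[
NV_0\le(N-k+1)[v(\xi)+\epsilon]+M,\qquad
(N-k+1)[v(\xi)-\epsilon]\le NV_0+M .
\]
Letting $N\to\infty$ and $\epsilon\to0$ yields $v(\xi)=V_0$. $\square$

\subsection*{4. Power means}

No continuity of $v$ is assumed in the next lemma.

\medskip
{\it Lemma 4:} Let $v$ be any positive function on formal sums satisfying
Eq.~(\ref{abs}). There is an $\alpha\in[0,\infty]$ such that, for every
$\xi$, $C(\xi)$ is the mass-weighted power mean of order $\alpha-1$ of the
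concentrations of the symbols of $\xi$.

{\it Proof:} The two inequalities give $v(n\xi)=nv(\xi)$. Thus $v$, $m$
and Eq.~(\ref{abs}) extend by homogeneity to the cone $\mathcal K$ of
nonnegative rational combinations of symbols, with $v(0)=0$. Note that
$C(\xi^t)=tC(\xi)$.

{\it Step 1: dilution.} If $C(\xi)$ is always the largest concentration of
a symbol in $\xi$, take $\alpha=\infty$. Otherwise, after rescaling, there
is a formal sum $\zeta=b+\zeta'$, with $b$ a symbol, such that
$C(\zeta)=1<C(b)$. For any symbol $a$ let $\delta(a)$ be the infimum of
$C$ over the formal sums containing $a$. It will be shown that
$\delta(a)=0$.

If not, rescale $a$ so that $\delta(a)=1$. Choose $\xi$ containing $a$
with $C(\xi)\le1+\epsilon$. Then $C(\xi+n\zeta)\le1+\epsilon$ and
$C(\xi+n\zeta')\ge1$, so
\[
\frac{n\,m(\zeta)}{1+\epsilon}\le v(\xi+n\zeta)
\le v(\xi+n\zeta')+nv(b)\le m(\xi)+n\,m(\zeta')+nv(b).
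\]
Letting $n\to\infty$ and then $\epsilon\to0$ gives $m(b)\le v(b)$, which
contradicts $C(b)>1$.

{\it Step 2: a linear functional.} Put $E=v-m$, which is sublinear on
$\mathcal K$, and $\mathcal A=\{\xi\in\mathcal K:E(\xi)\ge0\}$. By
Eq.~(\ref{abs}), $\mathcal A$ is a convex cone. On the rational vector
space spanned by the symbols define
\[
P(x)=\inf\{E(\eta):\eta\in\mathcal K,\ \eta-x\in\mathcal A\}.
\]
By Step 1 each symbol occurs in some element of $\mathcal A$, so the set
on the right is nonempty. If $\eta$ and $\eta'$ are admissible for $x$ and
$-x$, then $\eta+\eta'\in\mathcal A$, and so $E(\eta)+E(\eta')\ge0$. Hence
$P$ is finite. It is also sublinear, and the Hahn--Banach theorem gives a
real-valued, rational-linear $u\le P$.

One has $P\le E$ on $\mathcal K$, and $P(-\xi)\le0$ for
$\xi\in\mathcal A$. Thus $u\le E$ on $\mathcal K$ and $u\ge0$ on
$\mathcal A$. For nonzero $\xi\in\mathcal K$ it follows that
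\begin{equation}\label{sign}
u(\xi)<0\iff E(\xi)<0\iff C(\xi)>1 .
\end{equation}
A symbol of concentration greater than 1 has $u<0$ and occurs in an
element of $\mathcal A$. So $u$ takes both strictly positive and strictly
negative values on $\mathcal K$.

{\it Step 3: rescaling.} Fix $t>0$, and define the linear functional
$R(\xi)=u(\xi^t)-(1-t)m(\xi)$. Since $E(\xi^t)=E(\xi)+(1-t)m(\xi)$, one
has $R\le E$ on $\mathcal K$. In particular $R<0$ wherever $u<0$ on
$\mathcal K$. Put
\[
\kappa(t)=\inf\{R(\eta)/u(\eta):\eta\in\mathcal K,\ u(\eta)<0\}\ge0 .
\]
Then $R(\xi)\le\kappa(t)u(\xi)$ when $u(\xi)<0$. If instead $u(\xi)\ge0$,
take any $\eta\in\mathcal K$ with $u(\eta)<0$. For rational
$\theta>u(\xi)/|u(\eta)|$ one has $u(\xi+\theta\eta)<0$, and hence
$R(\xi)<\theta|R(\eta)|$. Taking the infimum over $\theta$ and $\eta$
gives the same conclusion. Therefore
\begin{equation}\label{key}
u(\xi^t)\le\kappa(t)u(\xi)+(1-t)m(\xi)\qquad(\xi\in\mathcal K),
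\end{equation}
and by iteration
\begin{equation}\label{iter}
u(\xi^{t^N})\le\kappa(t)^Nu(\xi)
+(1-t)m(\xi)\sum_{j=0}^{N-1}\kappa(t)^{N-1-j}t^j .
\end{equation}

{\it Step 4: the order.} Let $t_n=2^{1/n}$. Equation (\ref{iter}) gives
$u(\xi^2)\le\kappa(t_n)^nu(\xi)$. A choice of $\xi$ with $u(\xi)<0$ bounds
$\kappa(t_n)^n$ from above. A choice with $u(\xi^2)>0$ bounds it away from
zero. Hence $\kappa(t_n)=t_n^{\alpha_n}$ with $\alpha_n$ bounded. Restrict
$n$ to a subsequence of the factorials along which
$\alpha_n\to\alpha\in\mathbb R$.

Applying Eq.~(\ref{key}) with $1/t$ and then with $t$ gives
\[
[1-\kappa(t)\kappa(1/t)]\,u(\xi)\le[\kappa(t)-1](1-1/t)\,m(\xi).
\]
At $t=t_n$ the right side is $O(n^{-2})$. Since $u$ takes both signs,
$\kappa(t_n)\kappa(1/t_n)=1+O(n^{-2})$. Thus $\kappa(t)=t^{\alpha+o(1)}$
both for $t=t_n$ and for $t=1/t_n$.

Let $s=2^q$ with $q\ne0$ rational. For large $n$ in the subsequence,
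$N=|q|n$ is an integer, and $s=t^N$ for one of $t=t_n^{\pm1}$. The last
term in Eq.~(\ref{iter}) is then a Riemann sum, and in the limit
\begin{equation}\label{flow}
u(\xi^s)\le s^\alpha\Big[u(\xi)-m(\xi)\int_1^sx^{-\alpha}dx\Big].
\end{equation}
Replacing $\xi$ by $\xi^s$ and $s$ by $1/s$ gives the reverse inequality.
So equality holds in Eq.~(\ref{flow}) for a dense set of $s$.

By Eq.~(\ref{sign}), $u(\xi^s)$ is negative exactly when $s>1/C(\xi)$. The
right side of Eq.~(\ref{flow}) is continuous in $s$, and must therefore
vanish at $s=1/C(\xi)$. This gives
\[
u(\xi)=m(\xi)\int_1^{1/C(\xi)}x^{-\alpha}dx .
\]
Since $u$ and $m$ are additive, so is $mC^{\alpha-1}$, or $m\ln C$ if
$\alpha=1$. This is the power-mean formula. Finally, $u\le E$ says that
$\int_1^zx^{-\alpha}dx\le z-1$ for all $z>0$, which requires
$\alpha\ge0$. $\square$

\subsection*{5. The mixing law}

By Lemmas 3 and 4, each mutually non-overlapping family
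$\rho_1,\dots,\rho_k$, with $k\ge2$, satisfies Eq.~(\ref{law}) for all
positive weights and some $\alpha\in[0,\infty]$. If $\alpha=0$, every such
mixture would have volume $\sum_iV(\rho_i)$, which contradicts continuity
as $\lambda_1\to1$. So $\alpha>0$, and the law extends to zero weights by
continuity.

The power mean of unequal numbers is strictly increasing in its order.
Hence the family determines $\alpha$, which will be called its order. It
follows from Eq.~(\ref{law}) that the order is unchanged if members are
discarded, or if disjoint groups of members are replaced by mixtures,
provided that at least two members remain.

Conversely, every volume listed in Theorems 1 and 2 obeys Eq.~(\ref{law})
by direct calculation. It therefore satisfies (iv) and (v), since a
R\'enyi entropy on $k$ points has its maximum $\ln k$ at equal weights.
Continuity in Theorem 1 follows by dominated convergence. Continuity and
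(ii) in Theorem 2 are evident. Only the ``only if'' parts remain.

\subsection*{6. Proof of Theorem 1}

Consider finite families of flat densities on disjoint bounded sets of
positive measure. Any two such families arise from a third by grouping and
discarding. So they all have the same order $\alpha$.

Suppose that $\alpha=\infty$. Take disjoint bounded sets $A,B$ of positive
measure. Lemma 1 provides $B_l\subseteq B$ with $|B_l|\to0$ and
$C(1_{B_l})=C(1_B)$. The mixing law gives $C(1_A+t1_{B_l})\ge tC(1_B)$,
whereas the left side tends to $C(1_A)$ by continuity. This is impossible
for large $t$. Hence $\alpha<\infty$.

For bounded measurable $A\subseteq\Omega$ of positive measure put
\begin{equation}\label{nu}
\nu(A)=\begin{cases}
|A|^\alpha\,V(1_A)^{1-\alpha},&\alpha\ne1,\\
|A|\ln[V(1_A)/|A|],&\alpha=1,
\end{cases}
\end{equation}
and put $\nu=0$ on null sets. The mixing law says that $\nu$ is finitely
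additive. Continuity gives $\nu(A_l)\to\nu(A)$ when $A_l\uparrow A$. Thus,
on each bounded set, $\nu$ is a finite, absolutely continuous signed
measure. Its density is positive almost everywhere if $\alpha\ne1$. Write
this density as $W^{1-\alpha}$, or as $\ln W$ if $\alpha=1$. For densities
taking finitely many values, the mixing law now reads $V=V_{\alpha,W}$.
The general case follows by continuity. $\square$

\subsection*{7. Proof of Theorem 2}

Let $(\rho,\tau)$ and $(\rho',\tau')$ be non-overlapping pairs on any
powers of $\Gamma$. The three ensembles $\rho\otimes\rho'$,
$\tau\otimes\rho'$ and $\rho\otimes\tau'$ are mutually non-overlapping. By
(ii), their order is also the order of each of the two pairs. So a single
$\alpha\in(0,\infty]$ serves for all families.

In the classical case let $W(x)$ be the volume of the point mass at $x$.
Property (ii) and the mixing law then give (a) or (b).

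In the quantum case write $V(\psi)$ for the volume of the pure state along
$\psi$. Suppose first that $\alpha<\infty$, and put
$h(\psi)=V(\psi)^{1-\alpha}$, or $h(\psi)=\ln V(\psi)$ if $\alpha=1$. The
mixing law for the maximally mixed state shows that $h$ has the same sum
over every orthonormal basis of $\Gamma^L$. Gleason's theorem
\cite{gleason} states that a bounded function on rays with this property,
in finite dimension at least 3, has the form
$\langle\psi|B_L|\psi\rangle$ with $B_L$ Hermitian. This applies for
$L\ge2$. It follows also for $L=1$, on restricting to vectors
$\psi\otimes\phi$ with $\phi$ fixed and using (ii).

An operator is determined by its expectations in product vectors. For
$\alpha\ne1$, property (ii) therefore gives $B_L=B_1^{\otimes L}$, with
$B_1$ positive definite. Put $W=B_1^{1/(1-\alpha)}$. For $\alpha=1$ it
gives $B_L=\ln W^{\otimes L}$ with $W=e^{B_1}$. The mixing law, applied to
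a spectral decomposition of $\rho$, now yields (a).

Suppose finally that $\alpha=\infty$. The following argument is of
Kochen--Specker type \cite{ks}. By the mixing law, the minimum of $V$ over
an orthonormal basis of a subspace does not depend on the basis. It is
thus the minimum over all pure states in that subspace. Let $K$ be the
minimum for $\Gamma$, and suppose that $V(\psi)>K$ for some
$\psi\in\Gamma$. Let $H$ be the plane spanned by $\psi$ and a minimiser.
By continuity there is a $\psi'\in H$, not parallel to $\psi$, with
$V(\psi')>K$. The unit vectors $\phi,\phi'\in H$ orthogonal to
$\psi,\psi'$ both have volume $K$.

Call a nonzero vector in $H^{\otimes L}$ {\it large} if its volume exceeds
$K^L$. Any nonzero combination of mutually orthogonal large vectors is
large. In the product basis formed from $\psi$ and $\phi$, every vector
except $\phi^{\otimes L}$ is large. So all nonzero vectors of
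$H^{\otimes L}$ orthogonal to $\phi^{\otimes L}$ are large, and likewise
for $\phi'^{\otimes L}$.

Since $|\langle\phi|\phi'\rangle|<1$, for large $L$ there are orthonormal
vectors $e_1=\phi^{\otimes L}$, $e_2$, $e_3$ in $H^{\otimes L}$ such that
$\phi'^{\otimes L}$ is proportional to $\gamma e_1+e_2$, with
$0\le\gamma\le1/2$. Choose $s\in[0,1/2]$ with $s(1-s)=\gamma^2$, and write
\[
e_1\pm e_3=(e_1-\gamma e_2\pm se_3)+(\gamma e_2\pm(1-s)e_3).
\]
The two terms are orthogonal to each other. The first is orthogonal to
$\phi'^{\otimes L}$ and the second to $\phi^{\otimes L}$. Hence
$e_1+e_3$ and $e_1-e_3$ are both large. They are orthogonal, so $e_1$ is
large, contradicting $V(e_1)=K^L$.

Thus $V=K$ on all pure states of $\Gamma$. The same argument, with
$\Gamma^L$ in place of $\Gamma$, shows that $V$ is constant on the pure
states of $\Gamma^L$. The constant is $K^L$ by (ii), and the mixing law
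gives (c). $\square$

\subsection*{8. Proof of Theorem 3}

Any finite commuting set of self-adjoint elements of $\mathcal M$ lies in
a countably generated abelian von Neumann subalgebra with no minimal
projections. Such an algebra is isomorphic to $L^\infty[0,1]$, with $\Tr$
corresponding to integration, so Theorem 1 applies to it. Its order is
that of the pair $Q,1-Q$, suitably normalised, for any nontrivial
projection $Q$ which it contains. Commuting nontrivial projections
therefore give the same order. Given two arbitrary nontrivial projections,
choose nonzero subprojections of trace less than $1/2$. The join of these
is nontrivial and commutes with both of them. So there is a single order
$0<\alpha<\infty$.

Define $\nu(Q)$ by Eq.~(\ref{nu}), with $Q$ and $\Tr Q$ in place of $1_A$
and $|A|$. As before, $\nu$ is countably additive on orthogonal
projections. Continuity shows that $\nu(Q)=\nu(1)-\nu(1-Q)\to0$ as
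$\Tr Q\to0$. Each projection is a sum of $N$ orthogonal projections of
trace at most $1/N$, so $\nu$ is bounded.

The theorem of Bunce and Wright \cite{bw} states that a bounded, finitely
additive real measure on the projections of a von Neumann algebra with no
type I$_2$ summand extends to a bounded linear functional. Countable
additivity makes this functional normal. Thus $\nu(Q)=\Tr[BQ]$ for an
integrable self-adjoint $B$, which is positive and nonsingular if
$\alpha\ne1$. Write $B=W^{1-\alpha}$, or $B=\ln W$ if $\alpha=1$. The
mixing law gives $V=V_{\alpha,W}$ for ensembles with finite spectrum.
Approximation in operator norm gives it for all ensembles. $\square$

\end{document}
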